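# Discovery Limits of Large-scale Mediation Testing with One Outcome and Independent Gaussian Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large-scale mediation study, all candidate mediators are tested against one outcome, whose variance they must share. We determine how many of them can be discovered from $n$ subjects at a false discovery rate level $\alpha<1/4$, in the Gaussian linear model with independent mediator errors. The number of candidates and their effects are arbitrary, except that together they explain at most a fraction $h<1$ of the covariate-adjusted outcome variance. The largest attainable median number of true discoveries is of order $n$ for the two-stage procedure of Xu and Chan, even with the best screening rule, and for distribution-free procedures. Among procedures that are valid in the Gaussian model, it is of order $n^{4/3}$ if only the two-sided p-values are used. With the raw data it is of order $n^2$ if $h<1-2\alpha$, and it is infinite for all large $n$ if $h>1-2\alpha$. We find the exact constant in the $n^2$ limit, and in the $n^{4/3}$ limit when $\alpha\le0.15$.

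*Keywords:* False discovery rate; Mediation testing; Lower bounds; Large-scale inference.

## 1. Introduction

Mediation analysis asks which intermediate variables carry the effect of an exposure to an outcome (Baron and Kenny, 1986). In molecular studies the candidates can outnumber the subjects several hundred times over. The Normative Aging Study, for example, measured 484,613 methylation sites on 603 men. Much recent work aims to increase the number of mediators found in such data while controlling the false discovery rate (FDR). We ask how far that number can be increased.

Let $D$ be a fixed $n\times d$ matrix of full rank whose columns are an intercept, the exposure and the confounders, with $d$ not depending on $n$. The candidate mediators and the outcome follow

$$
M_j=D\gamma_j+\sigma_jE_j\quad(j=1,\dots,J),\qquad Y=D\gamma_0+\sum_{j=1}^J\beta_jM_j+\sigma_0E_0, \tag{1}
$$

where $E_0,\dots,E_J$ are independent $N(0,I_n)$ vectors and all $\sigma_j>0$. Write $\delta_j$ for the exposure coefficient in $\gamma_j$. The hypotheses are

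$$
H_{0j}:\delta_j\beta_j=0\qquad\text{vs}\qquad H_{1j}:\delta_j\beta_j\ne0 .
$$

The usual regressions on one mediator at a time are correctly specified under (1). They give two-sided $t$-test p-values $p_{1j}$ for $\delta_j=0$ and $p_{2j}$ for $\beta_j=0$. The correlation between $M_j$ and $Y$ after adjustment for $D$ satisfies

$$
\rho_j=\frac{\beta_j\sigma_j}{(\sigma_0^2+\sum_l\beta_l^2\sigma_l^2)^{1/2}},\qquad R^2:=\sum_j\rho_j^2<1. \tag{2}
$$

The MaxP test, based on $\max(p_{1j},p_{2j})$, is conservative when both paths are null. DACT (Liu et al., 2022) and HDMT (Dai et al., 2022) respond by estimating the proportions of the null cases. Liu and Lin (2026) estimate the type I error directly. Djordjilović et al. (2022) and Wang et al. (2022) first discard candidates whose smaller p-value is large. Xu and Chan (2026) screen and test with

$$
p^*_{1/2,j}=1-(1-p_{(1)j})^2,\qquad p^*_{2/2,j}=\frac{p_{(2)j}-p_{(1)j}}{1-p_{(1)j}},
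$$

where $p_{(1)j}\le p_{(2)j}$ are the ordered p-values. They allow any data-adaptive screening threshold, and they ask whether other screening rules, proportion estimators or test statistics can do better.

Our starting point is a difference between their two simulation designs. The first gives each mediator its own outcome, and the second uses a common outcome. With a common outcome and independent mediators, (2) forces the mediator–outcome effects to shrink as they become more numerous. Screening can remove the global nulls, but it cannot relax this constraint.

We show that (2) limits the number of discoveries, and that the limit depends on what the procedure uses. It is of order $n$ for the procedure of Xu and Chan and of order $n^{4/3}$ for the best valid use of the same p-values. For the best valid use of the raw data it is of order $n^2$, until $R^2$ crosses a critical value and the limit disappears. The upper limits hold for every $J$ and every effect configuration with $R^2$ below a given bound. The exact constants rest on a minimax argument showing that equal effects are the most favorable configuration.

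Earlier limits on FDR procedures, such as those of Chi (2007), Rabinovich et al. (2020) and Nie and Wu (2023), concern sequence models in which the signals share no variance budget. Miles and Chambaz (2021) find optimal tests of a single mediation hypothesis. The work closest to ours concerns estimation and detection. Brennan et al. (2020) show that order $\mu^{-4}$ normal statistics are needed to estimate the proportion of weak signals of size $\mu$, which suggests the exponent $2$. The same scale appears in detection with unknown noise variance (Ingster et al., 2010). Carpentier and Verzelen (2021) test the sparsity of a regression vector, and Fan et al. (2026) estimate the distribution of its entries from a sublinear number of samples. These papers do not bound the number of rejections of a multiple testing procedure, and we know of no earlier bound of that kind for model (1).

Several of our tools are borrowed. They are moment matching with Hermite polynomials (Cai and Low, 2011), second-moment calculations for Gaussian designs (Verzelen and Villers, 2010), and the conditional law of marginal covariances used by Carpentier and Verzelen (2021). We also use the nonidentifiability of the null proportion (Genovese and Wasserman, 2004), and the principle that limited information limits selection bias (Russo and Zou, 2016).

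Section 2 states the limits and gives the procedures that attain them. Section 3 evaluates the constants, and Section 4 discusses the restrictions. All proofs are in the Supplementary Material.

## 2. Methods

Fix an FDR level $\alpha\in(0,1/4)$, a success probability $\eta\in[1/2,1)$ and a variance bound $h\in(0,1)$. Procedures may be randomized, and $K$ denotes the number of rejections. A procedure is *valid* if, for the given $D$ and $J$, its FDR is at most $\alpha$ at every parameter of (1), including those with $R^2>h$.

The *capacity* of a class of procedures is the supremum of the integers $k$ with the following property: for some $J$ and some parameter with $R^2\le h$, some procedure in the class makes at least $k$ true discoveries with probability at least $\eta$. For $\eta=1/2$ this is the largest attainable median number of true discoveries. An upper bound on the capacity applies even to a procedure designed for the true parameter. We consider four classes.

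- $\mathcal C_n^{\rm two}$ is the capacity of Algorithm 1 of Xu and Chan (2026), with any Stage 1 threshold computed from the $p^*_{1/2,j}$. Stage 2 is their default, the rule of Storey et al. (2004) with a fixed $\lambda\in(0,1)$. Validity is not required of this class.
- $\mathcal C_n^{\rm df}$ is the capacity of the *distribution-free* procedures. These use only the $2J$ p-values. They control the FDR whenever those p-values are independent, the null ones are uniform, and the others have arbitrary laws. An example is the procedure of Benjamini and Hochberg (1995) applied to MaxP.
- $\mathcal C_n^{\rm p}$ is the capacity of the valid procedures that use only the $2J$ p-values.
- $\mathcal C_n^{\rm all}$ is the capacity of all valid procedures.

The first result shows that no screening threshold takes the two-stage procedure beyond a linear number of discoveries.

**Theorem 1 (Two-stage and distribution-free procedures).** *Under model (1), the two-stage procedure satisfies*

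$$
\mathbb E K\le C\Big(1+n\log\frac1{1-R^2}\Big)
$$

*for every $J$, every parameter and every Stage 1 rule, where $C$ depends only on $\alpha$ and $\lambda$. Moreover, $\mathcal C_n^{\rm two}\asymp n$ and $\mathcal C_n^{\rm df}\asymp n$.*

To state the other limits, define for $\alpha/\eta<b\le1$

$$
c(b)=\sup_{\alpha<q<b}\ \frac{1-q}{q}\Big\{\Phi^{-1}(\eta)-\Phi^{-1}\Big(\frac\alpha q\Big)\Big\}\in(0,\infty),
$$

where $\Phi$ is the standard normal distribution function.

**Theorem 2 (Valid procedures based on p-values).** *Under model (1), as $n\to\infty$,*

$$
\{1-o(1)\}\frac{(nh)^{4/3}}{\{24\,c(1)^2\}^{1/3}}\le\mathcal C_n^{\rm p}\le\{1+o(1)\}\frac{(nh)^{4/3}}{\{24\,c(1/2)^2\}^{1/3}} .
$$

*If $\alpha\le0.15$, then $c(1/2)=c(1)$, so the two bounds agree.*

**Theorem 3 (All valid procedures).** *Under model (1), the following hold.*

1. *If $h<1-\alpha/\eta$, then*
$$
\mathcal C_n^{\rm all}=\frac{1+o(1)}{2\,c(1-h)^2}\Big(\frac{nh}{1-h}\Big)^2 .
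$$
2. *If $h>1-\alpha/\eta$, then $\mathcal C_n^{\rm all}=\infty$ for all sufficiently large $n$.*

For the upper bounds, we delete a random fraction $q$ of the mediator–outcome effects and enlarge the rest. The outcome carries only $O(n)$ units of information about which effects were deleted. Hence, in any rejection set much larger than $n$, the false discovery proportion is at least about $q$. A valid procedure must therefore detect the deletion and withhold its rejections.

For raw data we preserve the mean of each effect, so the deletion first shows in a second moment. Two-sided p-values do not record signs. For them we can preserve the mean square instead, and the deletion first shows in a fourth moment. This gives the exponents $2$ and $4/3$. Preserving the means multiplies $R^2$ by $1/(1-q)$, which requires $q<1-h$. This gives the transition in Theorem 3.

The lower bounds are attained at the *equal-effects parameter*. It has $\sigma_j=1$ and $\beta_j=(h/J)^{1/2}$ for $j\ge1$, and $\sigma_0^2=1-h$. Its $\delta_j$ are large enough that $\max_jp_{1j}\le1/n$ with probability at least $1-1/n$. Let $m=n-d$, and let $t_{2j}$ be the $t$-statistic for $\beta_j$, so that $|t_{2j}|$ is a function of $p_{2j}$.

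**Algorithm 1: Moment test for the whole family.**

- **Input:** $\alpha$, $h$, a cutoff $t$, and one of the two pairs $(\mathcal A,T)$ below.
- **Stage 1 (Verification):** Stop without rejections unless $\max_jp_{1j}\le\alpha/2$ and $\mathcal A$ occurs.
- **Stage 2 (Selection):** Reject all $J$ hypotheses if $T\le t$, and none otherwise.

In the *p-value version*,

$$
\mathcal A=\Big\{\max_j|t_{2j}|\le\log m,\ \ \Big|\frac1m\sum_j(t_{2j}^2-1)-h\Big|\le m^{-1/4}\Big\},\qquad
T=\frac{\sum_j(t_{2j}^4-6t_{2j}^2+3)-m^2h^2/J}{\sqrt{24J}} .
$$

In the *raw-data version*, let $M_j^\circ$ and $Y^\circ$ be the least-squares residuals on $D$, and put $U=Y^\circ-(h/J)^{1/2}\sum_jM_j^\circ$. The event $\mathcal A$ requires each of

$$
\max_j\Big|\frac{\|M_j^\circ\|^2}m-1\Big|,\qquad\Big|\frac{\|U\|^2}m-(1-h)\Big|,\qquad\frac{|\langle U,\sum_jM_j^\circ\rangle|}{m\sqrt J}
$$

to be at most $m^{-1/4}$, and

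$$
T=\frac1{\sqrt{2J}}\sum_j\Big\{\frac{\langle M_j^\circ,U\rangle^2}{\|U\|^2}-\frac{\|M_j^\circ\|^2}m\Big\}.
$$

Both versions are tuned to one alternative. For suitable $J$ and $t$ and all large $n$, we prove that they are valid at every parameter.

A quadratic limit also holds for moderately correlated mediators. In that setting, as in Xu and Chan (2026), the hypotheses are marginal: $H_{0j}$ states that $\delta_j\rho_j=0$, where $\rho_j$ is the adjusted correlation between $M_j$ and $Y$.

**Proposition 4 (Correlated mediators).** *In (1), let the rows of $(E_1,\dots,E_J)$ be independent $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with condition number at most a constant $\chi$. Consider procedures that control the FDR at every parameter with this $\Sigma$. If $k_n/n^2\to\infty$, then along any sequence of parameters with $R^2:=\rho^\top\Sigma^{-1}\rho\le h$,*

$$
\limsup_n\mathbb P(K\ge k_n)\le\alpha\Big(1+\frac{\chi h}{1-h}\Big).
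$$

The limits can also be expressed through power, the expected proportion of true mediators that are discovered. Rejecting everything with probability $\alpha$, without looking at the data, is valid and has power $\alpha$.

**Corollary 5 (Power).** *Consider any sequence of parameters of (1) with $R^2\le h$ and $s_n$ true mediators.*

1. *If $s_n/n\to\infty$, the two-stage procedure has power $o(1)$, and every distribution-free procedure has power at most $\alpha+o(1)$.*
2. *If $s_n/n^{4/3}\to\infty$, every valid procedure based on the p-values has power at most $\alpha+o(1)$.*
3. *If $s_n/n^2\to\infty$, every valid procedure has power at most $\alpha/(1-h)+o(1)$.*

## 3. Numerical Illustration

Take $\alpha=0.05$ and $\eta=1/2$. The supremum defining $c(1)$ is about $2.70$ and is reached near $q=0.193$. With rounded constants,

$$
\mathcal C_n^{\rm p}\sim0.179\,(nh)^{4/3},\qquad\mathcal C_n^{\rm all}\sim0.0685\Big(\frac{nh}{1-h}\Big)^2\quad(h\le0.8),
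$$

and $\mathcal C_n^{\rm all}$ is eventually infinite for $h>0.9$. Table 1 evaluates these expressions at the sample size of the Normative Aging Study. The entries indicate scale only. They are leading asymptotic terms, and real methylation sites are correlated.

*Table 1: Leading terms of the capacities at $n=603$.*

| $h$ | p-values | raw data |
|---|---|---|
| 0.10 | 42 | 310 |
| 0.25 | 140 | 2,800 |
| 0.50 | 360 | 25,000 |

Constraint (2) also bears on simulation design. In the first simulation of Xu and Chan (2026), between 150 and 4,000 mediators have $\beta_j\ne0$. Reading their outcome error law $N(0,2)$ as having variance $2$, each of these has $\rho_j^2=\beta_j^2/(\beta_j^2+2)$. At $\beta_j=0.2$, the four sparsity settings give $\sum_j\rho_j^2=2.9$, $13.7$, $29.4$ and $78.4$. The smallest sum over all their settings is $1.3$. None of these settings can therefore arise from independent mediators and one outcome.

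## 4. Discussion

With one outcome and independent Gaussian mediators, the sample size limits the number of discoveries however well the global nulls are screened out. Changing the screening threshold of the two-stage procedure leaves its capacity linear in $n$. A polynomial improvement is possible with the same p-values, but it requires information about the shape of their non-null distributions. A further polynomial improvement requires more than the two-sided p-values.

The discoveries beyond the linear range are collective. Algorithm 1 certifies that few members of a large group are null, although the outcome provides almost no evidence about any one member. Its purpose is to show that the bounds are sharp, and we do not propose it for routine use.

Several questions remain open. We have not found the constants in Theorem 1, the constant in Theorem 2 for all $\alpha>0.15$, or the rate at $h=1-\alpha/\eta$. Under correlation we have only the upper bound of Proposition 4. Some restriction on dependence is necessary, because copies of one strong mediator yield arbitrarily many marginal discoveries.

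# Supplementary Material

## S1. Notation and Auxiliary Lemmas

All quantities, including $J$, may depend on $n$. Constants $C$ and $c$ do not. We write $\mathrm{He}_i$ for the monic Hermite polynomials, and we call two laws *close* if their total variation distance tends to zero.

**Reduced data.** Express $M_j^\circ$ and $Y^\circ$ in an orthonormal basis of the residual space, and divide them by their population standard deviations. This gives $\tilde M_j,\tilde Y\in\mathbb R^m$. The $m$ rows of $(\tilde M,\tilde Y)$ are independent $N(0,\Omega_\rho)$, where

$$
\Omega_v=\begin{pmatrix}I&v\\v^\top&1\end{pmatrix}.
$$

Put $Z_j=\langle\tilde M_j,\tilde Y\rangle/\|\tilde Y\|$ and $V_j=\|\tilde M_j\|^2-Z_j^2$. The two $t$-statistics are

$$
t_{1j}=\frac{\nu_j+\zeta_j}{\{(Z_j^2+V_j)/m\}^{1/2}},\qquad t_{2j}=\frac{Z_j}{\{V_j/(m-1)\}^{1/2}} . \tag{S1}
$$

Here $\nu_j$ is a design constant times $\delta_j/\sigma_j$. The $\zeta_j$ are independent standard normals, independent of $(\tilde M,\tilde Y)$. Thus the p-values are functions of $(\zeta_j,|Z_j|,V_j)_j$, and their law depends only on $\nu$ and $\rho$.

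Given $\tilde Y$, the rows of $\tilde M$ are independent $N(\tilde Y_i\rho,I-\rho\rho^\top)$. It follows that $Z$ is independent of $V$, that $V_j\sim(1-\rho_j^2)\chi^2_{m-1}$, and that

$$
Z=\xi+\hat\ell\rho,\qquad\xi\sim N(0,I),\qquad\hat\ell=\|\tilde Y\|-\frac{\langle\rho,\xi\rangle}{1+\sqrt{1-R^2}}=\sqrt m+O_p(1). \tag{S2}
$$

**Perturbations.** Fix a base parameter, with law $P_0$. For $\|v\|<1$, let $P_v$ be the law obtained by replacing $E_0$ in (1) with

$$
E_0'=\sum_jv_jE_j+(1-\|v\|^2)^{1/2}E_0 .
$$

This law belongs to model (1), with the same $\delta_j$ and with slopes $\beta_j+\sigma_0v_j/\sigma_j$. For centered Gaussian densities with covariances $0\prec\Sigma_1,\Sigma_2\prec2I$, direct integration gives

$$
\int\phi_{\Sigma_1}\phi_{\Sigma_2}/\phi_I=\det\{I-(\Sigma_1-I)(\Sigma_2-I)\}^{-1/2}. \tag{S3}
$$

Applying this to $\Omega_v$ and $\Omega_{v'}$, the likelihood ratios $L_v=dP_v/dP_0$ satisfy

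$$
\mathbb E_0L_vL_{v'}=(1-\langle v,v'\rangle)^{-n}. \tag{S4}
$$

We also use a standard consequence of the Neyman–Pearson lemma. If $\log(d\bar P/dP)\Rightarrow N(-\theta^2/2,\theta^2)$ under $P$, with $\theta\ge0$, then

$$
\liminf P(F_n)\ge\eta\quad\Longrightarrow\quad\liminf\bar P(F_n)\ge\Phi\{\Phi^{-1}(\eta)-\theta\}. \tag{S5}
$$

The first lemma chooses the probability $q_j$ of deleting each effect.

**Lemma S1.** *Let $x_1,\dots,x_J\ge0$ have sum at most $h$, let $k\le J$, and let $\epsilon\in(0,1)$. Suppose that either $a=1$ and $0<q<1$, or $a=2$ and $0<q\le1/2$. Put*

$$
w=(h/k)^a\frac q{1-q},\qquad W=\{j:x_j\le1/(\epsilon k)\}.
$$

*There are $q_j\in[0,1-\epsilon]$, vanishing outside $W$, such that:*

1. *the average of the $q_j$ over any set of at least $k$ indices is at least $q-2\epsilon$;*
2. *the numbers $w_j=x_j^aq_j/(1-q_j)$ satisfy $w_j\le w$ and $\sum_jw_j\le kw$.*

*Proof.* Let $\mathcal U=\{u\in[0,1]^J:\sum_ju_j=k\}$. Put $f_j(u)=x_j^a/(uw+x_j^a)$, with $f_j\equiv0$ if $x_j=0$. The function $F(u,\pi)=\sum_j\pi_jf_j(u_j)$ is continuous on $\mathcal U^2$, convex in $u$ and linear in $\pi$. By the minimax theorem,

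$$
\min_u\max_\pi F(u,\pi)=\max_\pi\min_uF(u,\pi)\le\max_\pi F(\pi,\pi).
$$

For $\pi_j>0$ let $y_j=kx_j/(h\pi_j)$, so that $\sum_j\pi_jy_j\le k$. Since $\pi_j^{a-1}\le1$,

$$
f_j(\pi_j)\le G(y_j),\qquad G(y)=\frac{(1-q)y^a}{q+(1-q)y^a}.
$$

On $[0,\infty)$, $G$ lies below its tangent at $1$. For $a=1$ this follows from concavity. For $a=2$ the tangent is $(1-q)\{1+2q(y-1)\}$, and

$$
\{1+2q(y-1)\}\{q+(1-q)y^2\}-y^2=q(y-1)^2\{2(1-q)y+1-2q\}\ge0 .
$$

As $G'(1)>0$, we obtain $F(\pi,\pi)\le kG(1)=k(1-q)$.

Take a minimizing $u$ and put $q_j^0=1-f_j(u_j)$. The $q_j^0$ have average at least $q$ over every set of size $k$, hence over every larger set. Finally let $q_j=(1-\epsilon)q_j^0\mathbb I(j\in W)$. Property 1 holds because $|W^c|\le\epsilon k$. Property 2 holds because $w_j\le u_jw$. ∎

The next lemma shows that a large rejection set cannot avoid the deleted effects.

**Lemma S2.** *Let $k/n\to\infty$. Let $B_j\in\{0,1\}$ be independent, and suppose that $\mathbb P(B_j=0)$ has average at least $q'>0$ over every set of at least $k$ indices. Let $v=v(B)$ satisfy $\mathbb P(\|v\|^2\le g)\to1$ for a constant $g<1$, and suppose that $H_{0j}$ holds under $P_v$ whenever $B_j=0$. Define $\bar P=\mathbb E\{P_v\,\mathbb I(\|v\|^2\le g)\}$. Then valid procedures satisfy*

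$$
q'\limsup\bar P(K\ge k)\le\alpha .
$$

*Proof.* Fix $\epsilon\in(0,q')$. Let $F$ be the event that $K\ge k$ and fewer than $(q'-\epsilon)K$ rejected indices have $B_j=0$. If the data are drawn from $P_0$ independently of $B$, Hoeffding's inequality bounds the probability of $F$ by $e^{-2\epsilon^2k}$.

Relative to that product law, the joint measure of $B$ and the data underlying $\bar P$ has density $L_v\mathbb I(\|v\|^2\le g)$. By (S4), its second moment is at most $(1-g)^{-n}$. By the Cauchy–Schwarz inequality, $F$ has joint measure at most $(1-g)^{-n/2}e^{-\epsilon^2k}\to0$. Averaging the FDR over $B$ gives $\alpha\ge(q'-\epsilon)\bar P(K\ge k)-o(1)$. Now let $\epsilon\downarrow0$. ∎

The following two lemmas remove the dependence that a common outcome creates among the p-values of weak effects.

**Lemma S3.** *Suppose that $\|v\|^2\le g<1$ and $(1+a^2)\max_jv_j^2\to0$. Then the laws of $(|Z_j|)_j$ under $Z\sim N(av,I-vv^\top)$ and under $Z\sim N(av,I)$ are close.*

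*Proof.* By passing to subsequences, assume that $\|v\|^2\to g_*$. Work under $N(av,I)$. The likelihood ratio of $Z$ is $\psi(X)$, where

$$
X=\langle v,Z-av\rangle,\qquad\psi(x)=(1-\|v\|^2)^{-1/2}\exp\Big\{-\frac{x^2}{2(1-\|v\|^2)}\Big\}.
$$

Let $Z'$ be a conditionally independent copy of $Z$ given $(|Z_j|)_j$, and define $X'$ from $Z'$ in the same way. The likelihood ratio of $(|Z_j|)_j$ has second moment $\mathbb E\psi(X)\psi(X')$.

The pairs $(Z_j,Z_j')$ are independent across $j$. Uniformly in $j$,

$$
0\le\operatorname{Cov}(Z_j,Z_j')=\operatorname{Var}\{Z_j\tanh(av_jZ_j)\}\le Ca^2v_j^2\to0 .
$$

By Lyapunov's theorem, $(X,X')$ converges to a pair of independent $N(0,g_*)$ variables. The function $\psi$ converges uniformly to a bounded continuous function with mean one under $N(0,g_*)$. The second moment therefore tends to one. ∎

**Lemma S4.** *Suppose that $R^2\le g<1$ and $n\max_{j\in W}\rho_j^2\to0$. Let $\mathcal G=(\tilde Y,(\tilde M_j)_{j\notin W})$. There is a function $\ell_*$ of $\mathcal G$ and $\rho_{W^c}$, with $\ell_*/\sqrt n\to1$ in probability, for which the following holds. The law of $(\mathcal G,(|Z_j|,V_j)_{j\in W})$ is close to the surrogate law in which $\mathcal G$ is unchanged and, given $\mathcal G$,*

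$$
Z_j\sim N(\ell_*\rho_j,1),\qquad V_j\sim\chi^2_{m-1}\qquad(j\in W)
$$

*are all independent.*

The law of $\mathcal G$ depends only on $\rho_{W^c}$. Since the lemma holds along arbitrary sequences, it is uniform over vectors $\rho$ that obey common bounds of the stated form.

*Proof.* Let $h_0=\sum_{j\notin W}\rho_j^2$, and put

$$
\tilde U=\frac{\tilde Y-\sum_{j\notin W}\rho_j\tilde M_j}{\sqrt{1-h_0}},\qquad v=\frac{\rho_W}{\sqrt{1-h_0}} .
$$

Then $\|v\|^2\le g$, $m\max_jv_j^2\to0$ and $m\sum_jv_j^4\to0$. Given $\mathcal G$, the rows of $\tilde M_W$ are independent $N(\tilde U_iv,I-vv^\top)$.

Rotate $\mathbb R^m$ so that $\tilde Y$ points along the first axis and $\tilde U=(a,b,0,\dots,0)$. Put $\ell_*=a/\sqrt{1-h_0}$. The law of large numbers gives $\ell_*/\sqrt n\to1$, and $a^2+b^2\le2m$ with probability tending to one. Condition on such a value of $\mathcal G$.

The first row of $\tilde M_W$ is $(Z_j)_{j\in W}$, and $V_j$ is the sum of squares of the rest of column $j$. Only the absolute values of the entries matter. By Lemma S3, we may replace the covariance of each of the first two rows by $I$.

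In the other $m-2$ rows, multiply each column by an independent random sign, which leaves $V$ unchanged. By (S3), the likelihood ratio of the resulting block relative to independent standard normals has second moment

$$
\mathbb E(1-\omega^2)^{-(m-2)/2}\le\mathbb Ee^{Cm\omega^2}\le\Big(1-2Cm\sum_jv_j^4\Big)^{-1/2}\to1 .
$$

Here $\omega=\sum_j\pm v_j^2$ with independent signs, so $|\omega|\le g$.

After these replacements all the variables are independent, and $V_j$ is noncentral $\chi^2_{m-1}$ with noncentrality $b^2v_j^2$. It is thus distributed as the squared norm of a normal vector whose mean has length $|bv_j|$ and a uniformly random direction. For independent uniform unit vectors $u,u'\in\mathbb R^{m-1}$, the likelihood ratio of these vectors relative to centered ones has second moment

$$
\prod_j\mathbb Ee^{b^2v_j^2\langle u,u'\rangle}\le\exp\Big\{\frac{b^4\sum_jv_j^4}{2(m-1)}\Big\}\to1 .
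$$

So the $V_j$ may be taken to be central. ∎

The last lemma calibrates Algorithm 1.

**Lemma S5.** *Let $\alpha/\eta<b\le1$ and $\vartheta>c(b)$. Suppose that:*

1. *at the equal-effects parameter, $\mathbb P(\mathcal A)\to1$ and $T\Rightarrow N(0,1)$;*
2. *along any subsequence of sample sizes and parameters on which $\liminf\mathbb P(\mathcal A)>0$ and the fraction of zero $\beta_j$ tends to $q$, we have $q\le b$ and, for all $t$,*
$$
\limsup\mathbb P(T\le t)\le\Phi\{t-\vartheta q/(1-q)\},
$$
*where the right side is zero if $q=1$.*

*Then there is a cutoff $t$ such that, for all large $n$, Algorithm 1 is valid and makes $J$ true discoveries with probability at least $\eta$ at the equal-effects parameter.*

*Proof.* At $t=\Phi^{-1}(\eta)$, the definition of $c(b)$ gives $q\,\Phi\{t-\vartheta q/(1-q)\}<\alpha$ for every $q\in[0,b]$. By continuity and compactness, the supremum over $q$ remains below $\alpha$ for some $t>\Phi^{-1}(\eta)$. Use this $t$. The claim about discoveries follows from condition 1.

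If some $\delta_j=0$, Stage 1 is passed with probability at most $\alpha/2$. Otherwise the FDR is at most the fraction of zero $\beta_j$ times $\mathbb P(\mathcal A,T\le t)$. If this exceeded $\alpha$ at some parameter for infinitely many $n$, a subsequence with a convergent fraction would contradict condition 2. ∎

## S2. Proof of Theorem 1

**The two-stage procedure.** We first take $\rho=0$, with $\nu$ arbitrary. The norm and direction of each $\tilde M_j$ are then independent. By (S1), all $2J$ p-values are independent and each $p_{2j}$ is uniform. Each $p_{1j}$ has a positive nonincreasing density $f_j$, because the noncentral $F$ law has a monotone likelihood ratio.

Given $p_{(1)j}=u$, the density of $p_{(2)j}$ at $x\in(u,1)$ is proportional to $f_j(u)+f_j(x)$, which lies between $f_j(u)$ and $2f_j(u)$. Condition on all the screening p-values and on any external randomness, so that the retained set is fixed. The $p^*_{2/2,j}$ are then independent. Each has a density on $(0,1)$ whose supremum is at most twice its infimum. Hence

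$$
\mathbb P(p^*_{2/2,j}\le t)\le\frac{2t}{1-\lambda}\mathbb P(p^*_{2/2,j}>\lambda),\qquad\mathbb P(p^*_{2/2,j}>\lambda)\ge\frac{1-\lambda}2 . \tag{S6}
$$

Let $R_1$ be the number retained and $R_2(t)$ the number of these with $p^*_{2/2,j}\le t$. Put $N=R_1-R_2(\lambda)$ and $\bar N=\mathbb EN\ge(1-\lambda)R_1/2$. The Stage 2 threshold is the supremum of those $t\le\lambda$ for which

$$
\frac{(N+1)t}{(1-\lambda)\{R_2(t)\vee1\}}\le\alpha .
$$

Fix $a\in(2\alpha,1)$ and $1\le k\le R_1$. If $K=k$, the threshold is at most $\alpha(1-\lambda)k/(N+1)$. Therefore either $N<a\bar N$, or $R_2(t_k)\ge k$ with $t_k=\alpha(1-\lambda)k/(a\bar N)$.

By (S6), $\mathbb ER_2(t_k)\le(2\alpha/a)k$, and $2\alpha/a<1$. Chernoff's bounds for the two events give $\mathbb P(K=k)\le2e^{-2ck}$, with $c=c(\alpha,\lambda)>0$. Thus $\mathbb Ee^{cK}\le C$ when $\rho=0$.

Now take a general $\rho$ with the same $\nu$. The Kullback–Leibler divergence of the reduced data from their law at $\rho=0$ is $-(m/2)\log\det\Omega_\rho=-(m/2)\log(1-R^2)$. The entropy inequality gives

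$$
c\,\mathbb EK\le\frac m2\log\frac1{1-R^2}+\log C .
$$

Markov's inequality then yields $\mathcal C_n^{\rm two}=O(n)$.

**Distribution-free procedures.** We show that, whenever $R^2\le h$,

$$
k/n\to\infty\quad\Longrightarrow\quad\limsup\mathbb P(K\ge k)\le\alpha . \tag{S7}
$$

Since $\eta>\alpha$, this gives $\mathcal C_n^{\rm df}=O(n)$.

Let $W=\{j:\rho_j^2\le(nk)^{-1/2}\}$, so that $|W^c|=o(k)$. By Lemma S4 we may work under the surrogate law. With $y_j=\ell_*^2\rho_j^2$, the density of $|Z_j|$ relative to the half-normal law is

$$
f_{y_j}(z)=e^{-y_j/2}\cosh(\sqrt{y_j}\,z)\ge e^{-y_j/2}.
$$

Given $\mathcal G$, we can therefore generate $|Z_j|$ from an independent label $B_j\in\{0,1\}$, with $\mathbb P(B_j=0)=e^{-y_j/2}$, so that $|Z_j|$ is half-normal when $B_j=0$. In that case $Z_j^2/V_j$ is independent of $Z_j^2+V_j$. Hence $p_{2j}$ is uniform and independent of $p_{1j}$.

Condition on $\mathcal G$, on the labels, and on all p-values except the $p_{2j}$ with $j\in W$ and $B_j=0$. These remaining p-values are independent uniforms. The distribution-free guarantee applies if we regard them as null and all the others as non-null point masses. The number of false composite hypotheses in this configuration is

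$$
N_1=|W^c|+\sum_{j\in W}B_j=o_p(k),
$$

because $\mathbb E(\sum_jB_j\mid\mathcal G)\le\ell_*^2/2$. The guarantee gives $\mathbb E\{(1-N_1/k)_+\mathbb I(K\ge k)\}\le\alpha$, which proves (S7).

**Attainment.** Take the equal-effects parameter with $J=\lfloor\kappa n\rfloor$, so that $t_{2j}\Rightarrow N(\sqrt{h/\kappa},1)$. Put $t_0=\min\{\lambda,\alpha(1-\lambda)/4\}$. For small enough $\kappa$ and large $n$, Markov's inequality shows that, with probability at least $\eta$, at least half of the $p_{(2)j}$ are at most $t_0$.

On that event the Benjamini–Hochberg procedure on MaxP rejects at least $J/2$ hypotheses. So does the two-stage procedure that retains every hypothesis, since $p^*_{2/2,j}\le p_{(2)j}$ and $N+1\le2J$. ∎

## S3. Proof of Theorem 2

**Upper bound.** Let $k=\lceil\kappa n^{4/3}\rceil$. Suppose that, along a subsequence, valid p-value procedures have $\mathbb P(K\ge k)\ge\eta$ at parameters with $R^2\le h$. Fix $q\in(\alpha,1/2)$ and $\epsilon<q/2$. Apply Lemma S1 with $a=2$ and $x_j=\rho_j^2$. Draw independent $B_j$ with $\mathbb P(B_j=0)=q_j$, and put

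$$
\rho_j'=\rho_jB_j/\sqrt{1-q_j}.
$$

Then $\rho'=\rho$ outside $W$, and $\rho_j'^2\le1/(\epsilon^2k)$ on $W$. The variable $\|\rho'\|^2$ has mean $R^2$ and variance $O(1/k)$. So Lemma S2 applies with $v=\rho'$, any $g\in(h,1)$, and a base parameter with all $\beta_j=0$ and the original $\nu$. It gives

$$
(q-2\epsilon)\limsup\bar P(K\ge k)\le\alpha . \tag{S8}
$$

By Lemma S4, we may replace both the original law and the mixture $\bar P$ by their surrogates. These agree on $\mathcal G$, on $\zeta$ and on $(V_j)_{j\in W}$. Put $y_j=\ell_*^2\rho_j^2$ and $r_j=1/(1-q_j)$. The likelihood ratio of the surrogates is $\prod_{j\in W}(1+\Delta_j)$, where

$$
\Delta_j=\frac{q_j+(1-q_j)f_{r_jy_j}(Z_j)-f_{y_j}(Z_j)}{f_{y_j}(Z_j)} .
$$

Since $f_y=\sum_{i\ge0}y^i\mathrm{He}_{2i}/(2i)!$, the numerator equals

$$
\sum_{i\ge2}y_j^i(r_j^{i-1}-1)\frac{\mathrm{He}_{2i}(Z_j)}{(2i)!}.
$$

Condition on values of $\mathcal G$ with $\ell_*^2/n\to1$, so that $\max_{j\in W}r_jy_j\to0$. We use the bounds

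$$
r^{i-1}-1\le(r-1)(i-1)r^{i-2},\qquad\sum_i\frac{|\mathrm{He}_i(z)|}{i!}\le e^{|z|+1/2},\qquad\Big|\frac1{f_y(z)}-1\Big|\le Cy(1+z^2),
$$

which hold for $r\ge1$ and $y\le1$. As $y_j^2(r_j-1)=\ell_*^4w_j$, they give, uniformly in $j$,

$$
\Delta_j=\ell_*^4w_j\Big\{\frac{\mathrm{He}_4(Z_j)}{24}+O(y_j)e^{2|Z_j|}\Big\}.
$$

Under the original surrogate the $\Delta_j$ are conditionally independent and centered, and

$$
\sum_j\mathbb E\Delta_j^2=\{1+o(1)\}\frac{n^4}{24}\sum_jw_j^2,\qquad\sum_j\mathbb E\Delta_j^4\to0 .
$$

Lemma S1 gives $\sum_jw_j^2\le kw^2$. Along a further subsequence the first sum therefore tends to some $\theta^2$, with

$$
0\le\theta\le\vartheta\frac q{1-q},\qquad\vartheta:=\frac{h^2}{\sqrt{24}\,\kappa^{3/2}} .
$$

By Lyapunov's theorem and a second-order expansion of the logarithm, the log-likelihood ratio converges to $N(-\theta^2/2,\theta^2)$. Combining (S5) with (S8) and letting $\epsilon\downarrow0$, we obtain

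$$
q\,\Phi\Big\{\Phi^{-1}(\eta)-\vartheta\frac q{1-q}\Big\}\le\alpha .
$$

This holds for every $q\in(\alpha,1/2)$. Hence $\vartheta\ge c(1/2)$, which is the stated bound on $\kappa$.

**Lower bound.** Let $J=\lceil\kappa n^{4/3}\rceil$, with $\kappa$ such that $\vartheta>c(1)$. We check Lemma S5, with $b=1$, for the p-value version of Algorithm 1.

If some $\rho_j^2>m^{-3/4}$, then (S1) and (S2) show that $|t_{2j}|>\log m$ with probability tending to one. So we may assume that $\max_j\rho_j^2\le m^{-3/4}$, as also holds at the equal-effects parameter. Put $\Lambda=m^2\sum_j\rho_j^4$, and note that $\Lambda\le m^{5/4}=o(J)$.

By (S2), $\sum_j(Z_j^2-1)=mR^2+O_p(\sqrt J)$, and

$$
\sum_j\mathrm{He}_4(Z_j)=\sum_{i=0}^4\binom4i\hat\ell^{\,i}\sum_j\rho_j^i\,\mathrm{He}_{4-i}(\xi_j).
$$

The terms with $i=1,2,3$ are $O_p(\sqrt m)$, $O_p(\Lambda^{1/2})$ and $O_p(\Lambda^{3/4})$, respectively. Hence

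$$
\sum_j\mathrm{He}_4(Z_j)=\sum_j\mathrm{He}_4(\xi_j)+\Lambda+o_p(\sqrt J+\Lambda).
$$

Next we replace $Z_j$ by $t_{2j}$. Write $t_{2j}^2=a_jZ_j^2$, where $a_j=(m-1)/V_j$. For $i=1,2$ we have $\mathbb Ea_j^i=1+O(m^{-3/4})$. The $V_j$ are the squared column norms of a Gaussian matrix with covariance at most $I$. So the Gaussian Poincaré inequality gives $\operatorname{Var}(\sum_jc_ja_j^i)\le C\sum_jc_j^2/m$ for any constants $c_j$. Conditioning on $Z$, which is independent of $V$, we get

$$
\sum_j(t_{2j}^{2i}-Z_j^{2i})=O_p\Big\{m^{-3/4}\sum_jZ_j^{2i}+\Big(\frac1m\sum_jZ_j^{4i}\Big)^{1/2}\Big\}.
$$

Here $\sum_jZ_j^2$ and $\sum_jZ_j^4$ are $O_p(J)$, and $\sum_jZ_j^8=O_p(J+\Lambda^2)$. Since $\sqrt J\asymp m^{2/3}$, the error is $o_p(\sqrt J)$ for $i=1$ and $o_p(\sqrt J+\Lambda)$ for $i=2$. Therefore

$$
\frac1m\sum_j(t_{2j}^2-1)=R^2+O_p(m^{-1/3}),\qquad T=N_n+\frac{\{1+o_p(1)\}\Lambda-m^2h^2/J}{\sqrt{24J}}+o_p(1),
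$$

where $N_n\Rightarrow N(0,1)$.

At the equal-effects parameter, $R^2=h$, $\Lambda=m^2h^2/J$ and $\max_j|t_{2j}|=O_p(\sqrt{\log m})$. This gives condition 1. For condition 2, $\liminf\mathbb P(\mathcal A)>0$ forces $R^2\to h$. If a fraction $q_n$ of the $\beta_j$ vanish, the Cauchy–Schwarz inequality gives $\Lambda\ge m^2R^4/\{(1-q_n)J\}$. Since $m^2h^2/(J\sqrt{24J})\to\vartheta$, condition 2 follows.

**Equality of the constants.** Substitute $u=\alpha/q$. The function in the definition of $c$ becomes $\alpha^{-1}(u-\alpha)\{\Phi^{-1}(\eta)-\Phi^{-1}(u)\}$, and $q\ge1/2$ corresponds to $u\le2\alpha$. Let $z=\Phi^{-1}(u)$. For $\alpha<u\le2\alpha\le0.3$, the derivative multiplied by $\alpha$ is

$$
\Phi^{-1}(\eta)-z-\frac{u-\alpha}{\phi(z)}\ge-z-\frac{\Phi(z)}{2\phi(z)} .
$$

The right side decreases in $z$, and at $u=0.3$ it exceeds $0.52-0.44>0$. So the function increases on $(\alpha,2\alpha]$, and $c(1)=c(1/2)$. ∎

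## S4. Proof of Theorem 3

**Upper bound in part 1.** Let $k=\lceil\kappa n^2\rceil$. Suppose that, along a subsequence, valid procedures have $P_0(K\ge k)\ge\eta$ at base parameters with $R^2\le h$. Fix $q\in(\alpha,1-h)$ and $\epsilon<q/2$. Apply Lemma S1 with $a=1$ and $x_j=\rho_j^2$. Draw independent $B_j$ with $\mathbb P(B_j=0)=q_j$, and put

$$
v_j=\frac{\rho_j}{\sqrt{1-R^2}}\Big(\frac{B_j}{1-q_j}-1\Big).
$$

Under $P_v$ the $j$th slope is $\beta_jB_j/(1-q_j)$. The $v_j$ are independent and centered, with $|v_j|\le C/\sqrt k$. Their variances $\tau_j=w_j/(1-R^2)$ satisfy

$$
\tau_j\le\frac{g_0}k,\qquad\sum_j\tau_j\le g_0,\qquad g_0:=\frac{hq}{(1-h)(1-q)}<1 .
$$

Fix $g\in(g_0,1)$. Since $\operatorname{Var}\|v\|^2=O(1/k)$, Lemma S2 applies and again gives (S8).

Pass to a subsequence on which $n\|\tau\|/\sqrt2\to\theta$, where $\theta\le g_0/\sqrt{2\kappa}$. Let $v'$ be an independent copy of $v$, and let $\omega=\langle v,v'\rangle$. Then $n\omega$ is a sum of independent centered terms bounded by $Cn/k\to0$, and its variance tends to $2\theta^2$. So $n\omega\Rightarrow N(0,2\theta^2)$, and each exponential moment of $n\omega$ is bounded in $n$.

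When $\|v\|^2,\|v'\|^2\le g$, we have $(1-\omega)^{-n}\le e^{n|\omega|/(1-g)}$. By (S4) and uniform integrability, $\bar L=d\bar P/dP_0$ satisfies

$$
\mathbb E_0\bar L^2\to e^{\theta^2}.
$$

If $\theta=0$, then $\bar L\to1$ in $L^2(P_0)$, because $\mathbb E_0\bar L\to1$. Suppose that $\theta>0$. Given the base parameter, $E_1,\dots,E_J$ and $E_0'$ are functions of the data. Define

$$
S=\frac1{\sqrt2\|\tau\|}\sum_j\tau_j\Big(\frac{\langle E_j,E_0'\rangle^2}{\|E_0'\|^2}-1\Big).
$$

Under $P_0$ the ratios are independent $\chi_1^2$ variables, and $\max_j\tau_j/\|\tau\|=O(1/n)$. Thus $S\Rightarrow N(0,1)$ and $\mathbb E_0e^{2\theta S}\to e^{2\theta^2}$.

Under $\bar P$, the representation (S2), with $n$ rows and with $v$ in place of $\rho$, gives

$$
S=\frac{\sum_j\tau_j(\xi_j^2-1)+2\hat\ell\sum_j\tau_jv_j\xi_j+\hat\ell^2\sum_j\tau_jv_j^2}{\sqrt2\|\tau\|}.
$$

The middle term contributes $O_p(n^{-1/2})$. Chebyshev's inequality gives $\sum_j\tau_jv_j^2=\{1+o_p(1)\}\|\tau\|^2$. Hence $S\Rightarrow N(\theta,1)$ under $\bar P$.

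Put $L^*=e^{\theta S-\theta^2/2}$. Fatou's lemma under $\bar P$ gives $\liminf\mathbb E_0\bar LL^*\ge e^{\theta^2}$. Both $\mathbb E_0\bar L^2$ and $\mathbb E_0L^{*2}$ tend to $e^{\theta^2}$, so $\mathbb E_0(\bar L-L^*)^2\to0$.

In either case (S5) applies. Combining it with (S8) and letting $\epsilon\downarrow0$ gives

$$
q\,\Phi\Big\{\Phi^{-1}(\eta)-\vartheta\frac q{1-q}\Big\}\le\alpha,\qquad\vartheta:=\frac h{(1-h)\sqrt{2\kappa}} .
$$

This holds for every $q\in(\alpha,1-h)$. Hence $\vartheta\ge c(1-h)$, as required.

**Lower bound in part 1.** Let $J=\lceil\kappa n^2\rceil$, with $\kappa$ such that $\vartheta>c(1-h)$. We check Lemma S5, with $b=1-h$, for the raw-data version of Algorithm 1. At the equal-effects parameter, $\mathbb P(\mathcal A)\to1$ by chi-squared tail bounds and Chebyshev's inequality.

Consider any parameters with $\liminf\mathbb P(\mathcal A)>0$. Put

$$
d_j=\beta_j-(h/J)^{1/2},\qquad\sigma_U^2=\sigma_0^2+\sum_j\sigma_j^2d_j^2 .
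$$

The three requirements in $\mathcal A$ force, in turn,

$$
\max_{j\ge1}|\sigma_j-1|\to0,\qquad\sigma_U^2\to1-h,\qquad J^{-1/2}\sum_j\sigma_j^2d_j\to0 .
$$

Consequently $\sum_jd_j^2\le1-h+o(1)$ and $J^{-1/2}\sum_jd_j\to0$. If a fraction $q_n\to q$ of the $\beta_j$ vanish, then

$$
h+o(1)=\frac1J\Big(\sum_j\beta_j\Big)^2\le(1-q_n)\sum_j\beta_j^2=(1-q_n)\Big\{h+\sum_jd_j^2+o(1)\Big\}.
$$

It follows that $q\le1-h$ and $\sum_jd_j^2\ge hq/(1-q)-o(1)$.

The correlation between $M_j^\circ$ and $U$ is $v_j=\sigma_jd_j/\sigma_U$. Apply (S2) with $U$ in place of the outcome. Since $\sum_j(\|M_j^\circ\|^2/m-\sigma_j^2)=O_p(\sqrt{J/m})$,

$$
T=\frac{\sum_j\sigma_j^2\{(\xi_j+\hat\ell v_j)^2-1\}}{\sqrt{2J}}+o_p(1)=N_n+\frac{\|v\|^2}{\sqrt{2\kappa}}+o_p(1),
$$

where $N_n\Rightarrow N(0,1)$. The shift is at least $\vartheta q/(1-q)-o(1)$, and it is zero at the equal-effects parameter. Both conditions of Lemma S5 hold.

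**Part 2.** Let $r_j$ be the sample correlation $\langle\tilde M_j,\tilde Y\rangle/(\|\tilde M_j\|\|\tilde Y\|)$, and let $\bar r=J^{-1/2}\sum_jr_j$. The classical formula for its mean (Muirhead, 1982, Section 5.1) is

$$
\mathbb Er_j=\rho_j\,a_m\,{}_2F_1\big(\tfrac12,\tfrac12;\tfrac m2+1;\rho_j^2\big),\qquad a_m=\frac{\Gamma\{(m+1)/2\}^2}{\Gamma(m/2)\Gamma(m/2+1)}\to1 .
$$

The hypergeometric factor increases from $1$ to $1/a_m$ on $[0,1]$. Hence $\mathbb E\bar r\ge a_m\sqrt h$ at the equal-effects parameter. At any parameter where a fraction $q$ of the $\beta_j$ vanish, (2) gives

$$
\mathbb E\bar r\le J^{-1/2}\sum_j|\rho_j|\le\sqrt{1-q}.
$$

The vectors $u_j=\tilde M_j/\|\tilde M_j\|$ are independent and uniform on the sphere, so $\mathbb E\|\sum_ju_j\|^4\le3J^2$. Also $\Omega_\rho\preceq2I$. For $m>4$, the Gaussian Poincaré and Cauchy–Schwarz inequalities give

$$
\operatorname{Var}\bar r\le\frac2J\,\mathbb E\Big(\sum_j\|\tilde M_j\|^{-2}+\frac{\|\sum_ju_j\|^2}{\|\tilde Y\|^2}\Big)\le\frac Cm,
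$$

uniformly in $J$ and in the parameter.

Choose $h'\in(1-\alpha/\eta,h)$, and then $\eta'\in(\eta,1]$ with $(1-h')\eta'\le\alpha$. Consider the following procedure. If $\max_jp_{1j}\le\alpha$ and $\bar r\ge(\sqrt h+\sqrt{h'})/2$, reject all hypotheses with probability $\eta'$. Otherwise reject none.

If some $\delta_j=0$, its FDR is at most $\alpha$. If no $\delta_j$ vanishes and $q\le1-h'$, its FDR is at most $q\eta'\le\alpha$. If $q>1-h'$, then $\mathbb E\bar r<\sqrt{h'}$, and Chebyshev's inequality bounds the FDR by $C/m$. At the equal-effects parameter it rejects every hypothesis with probability $\eta'-o(1)$.

All these bounds are uniform in $J$. So for every sufficiently large $n$ and every $J$, the procedure is valid and makes $J$ true discoveries with probability at least $\eta$. ∎

## S5. Proof of Proposition 4

Define $P_v$ as in Section S1, using the whitened errors $(E_1,\dots,E_J)\Sigma^{-1/2}$. Identity (S4) and Lemma S2 are unchanged. Write $k=k_n$. Fix $0<q<\{1+\chi h/(1-h)\}^{-1}$ and $0<\epsilon<1/\chi$.

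Let $W=\{j:\rho_j^2\le1/(\epsilon k)\}$. Since $\|\rho\|^2\le\lambda_{\max}(\Sigma)h\le\chi$, we have $|W^c|\le\epsilon\chi k$. For $j\in W$, draw independent $B_j$ with $\mathbb P(B_j=0)=q$, and put $e_j=B_j/(1-q)-1$. Outside $W$, put $B_j=1$ and $e_j=0$. With $\Gamma=\operatorname{diag}\{\rho_j\mathbb I(j\in W)\}$, let

$$
v=\frac{\Sigma^{-1/2}\Gamma e}{\sqrt{1-R^2}},\qquad Q=\frac{\Gamma\Sigma^{-1}\Gamma}{1-R^2}.
$$

Under $P_v$, the adjusted covariance between $M_j$ and $Y$ is proportional to $\rho_j(1+e_j)$. It vanishes when $B_j=0$.

The matrix $Q$ is positive semidefinite, with $\operatorname{tr}Q\le\chi h/(1-h)$ and $\|Q\|=O(1/k)$. Thus $\operatorname{tr}Q^2=O(1/k)$. By the choice of $q$, the mean of $\|v\|^2=e^\top Qe$ is at most a constant below one, and its variance is $O(1/k)$. Lemma S2 gives

$$
q(1-\epsilon\chi)\limsup\bar P(K\ge k)\le\alpha .
$$

For an independent copy $e'$, put $\omega=\langle v,v'\rangle=e^\top Qe'$. The $e_j$ are bounded and centered, so comparison with Gaussian moment generating functions gives, for every fixed $t$,

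$$
1\le\mathbb Ee^{tn\omega}\le\det(I-Ct^2n^2Q^2)^{-1/2}\to1 .
$$

By (S4), $\mathbb E_0\bar L^2\le\mathbb Ee^{Cn|\omega|}\to1$. So $\bar P$ and $P_0$ are close. Let $\epsilon\downarrow0$, and let $q$ increase to its bound. ∎

## S6. Proof of Corollary 5

The power of any procedure is at most $\mathbb EK/s_n$. It is also at most $\mathbb P(K\ge k)+k/s_n$ for every $k$. In each part, choose $k=o(s_n)$ growing faster than the stated power of $n$.

Part 1 follows from Theorem 1 and (S7). Part 3 follows from Proposition 4 with $\chi=1$.

For part 2, fix any $q\in(0,1)$ and $\epsilon\in(0,1)$. Repeat the upper-bound argument of Section S3, taking $q_j=q$ on $W=\{j:\rho_j^2\le1/(\epsilon k)\}$ and $q_j=0$ elsewhere. The average of the $q_j$ over any set of at least $k$ indices is at least $q(1-\epsilon)$. Moreover,

$$
n^4\sum_jw_j^2\le Cn^4\sum_{j\in W}\rho_j^8\le Cn^4/k^3\to0,
$$

so $\theta=0$, and the p-values have close laws under the original parameter and under the mixture. Lemma S2 gives $q(1-\epsilon)\limsup\mathbb P(K\ge k)\le\alpha$. Letting $q\uparrow1$ and $\epsilon\downarrow0$ completes the proof. ∎
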